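# Rosenthal Inequalities for Symmetric Statistics of Unbounded Order with Non-negative Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove two-sided moment inequalities for symmetric statistics with non-negative kernels of arbitrary order in independent, not necessarily identically distributed, random variables. All multiplicative constants are equal to one. In exchange, one side of each inequality involves a partial resampling of the variables, at a rate that depends only on the exponent $t$. The bounds are explicit for $t>1$ and variational for $0<t<1$. For every exponent we find the best possible probability of keeping a variable. It equals $\sqrt{t/2}$ for $0<t<1$, $\sqrt{t-1}$ for $5/4\le t<2$ and $\sqrt{2/t}$ for $2<t\le 9/2$. In the two remaining ranges it solves an extremal problem in one real variable, and it is asymptotic to $(\log t)/t$ as $t\to\infty$. The proofs rest on a sharp non-linear analogue of the dual Doob inequality for the family of all coordinate σ-algebras.

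*Key words:* best constant, dual Doob inequality, hypercontractivity, moment, noise operator, Rosenthal inequality, symmetric statistics

Sums of non-negative kernels whose order grows with the number of variables occur in subsampling, in random graphs, in the detection of planted structures and in multiplicative cascades (see Kahane & Peyrière, 1976; Janson *et al.*, 2000; Minsker, 2022; Elimelech & Huleihel, 2025). The classical moment inequalities say little about them, because their constants depend on the order.

Let $X_1,\dots,X_n$ be independent random variables (r.v.s) with values in arbitrary measurable spaces. All r.v.s below are functions of these. For $S\subseteq[n]=\{1,\dots,n\}$ let $E_S$ be the conditional expectation given $X_S=(X_i)_{i\in S}$. A *positive system* is a family $(Y_S)_{S\subseteq[n]}$ of finite non-negative r.v.s in which $Y_S$ depends only on $X_S$. Its *order* is the largest $|S|$ with $Y_S\ne0$. Put

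$$T=\sum_S Y_S,\qquad D_t=\sum_{R}E\Big(\sum_{S\supseteq R}E_RY_S\Big)^t .$$

In this notation the basic results for orders one and two take the following form, with positive constants $A(t)$, $B(t)$.

**Theorem 1** (Rosenthal, 1970)

*If $t\ge1$ and $Y_S=0$ unless $|S|=1$, then $A(t)D_t\le ET^t\le B(t)D_t$.*

**Theorem 2** (Ibragimov & Sharakhmetov, 1999, th. 5)

*If $t\ge1$ and $Y_S=0$ unless $|S|=2$, then $A(t)D_t\le ET^t\le B(t)D_t$.*

Ibragimov & Sharakhmetov end their paper by pointing to more general moments and to statistics of arbitrary order. For a fixed order much is now known. Klass & Nowicki (1997) treated generalized moments in order two. Giné *et al.* (2000) and Adamczak (2006) treated every fixed order and tracked the dependence on $t$. Exponents below one were studied by Johnson & Schechtman (1989) for sums and by Rzeszut (2019) for decoupled statistics of fixed order. The constants in these results depend on the order. For $D_t$ this cannot be avoided: a single kernel $Y_S=1$ with $|S|=d$ gives $ET^t=1$ and $D_t=2^d$.

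The closest results without dependence on the order are the symmetrization theorem of Bourgain (1980) and the hypercontractive inequalities for global functions of Keevash *et al.* (2024) and Keller *et al.* (2023). They are expressed through the Hoeffding decomposition, and so are relatives of the inequalities for degenerate kernels. They concern exponents above one. From this line of work, which goes back to Bonami (1970), we take the idea of replacing a constant by the noise operator

$$N_\rho=\sum_{R\subseteq[n]}\rho^{|R|}(1-\rho)^{n-|R|}E_R,\qquad 0\le\rho\le1 .$$

Thus $N_\rho f$ is the mean value of $f$ when each $X_i$ is kept with probability $\rho$ and is otherwise resampled. The operator is positive and self-adjoint, and $N_1$ is the identity.

Our aim is to obtain inequalities for all positive systems at once, for every $t>0$, with the exact value of $\rho$. Put

$$Q_t(\rho)=\sum_S E\big[Y_S\,(E_SN_\rho T)^{t-1}\big],\qquad Q_t=Q_t(1).$$

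Here and below, a term with the factor $Y_S$ is zero on $\{Y_S=0\}$. Since $E_ST=\sum_{S'}E_{S\cap S'}Y_{S'}$, the quantity $Q_t$ is built, like $D_t$, from conditional expectations of single kernels. For $t=1$ and $t=2$ it equals $ET^t$, so we leave these two exponents aside. Write $g_a(y)=(y^a-1)/a$ for $a\neq0$, and $g_0(y)=\log y$.

We call a parameter value $\rho_0$ in an inequality *exact* if, for every $\rho\in(\rho_0,1]$ and every $K<\infty$, the inequality with parameter $\rho$ has a counterexample even after its larger side is multiplied by $K$.

**Theorem 3**

*Let $t>2$, $q=t/(t-1)$ and*

$$\rho_t=\inf_{x>0}\frac{\big(1+\sqrt{(1+x)^q-1-qx}\,\big)^{2/q}-1}{x}.$$

*For every positive system with $ET^t<\infty$,*

$$E(N_{\rho_t}T)^t\le Q_t\le ET^t. \tag{1}$$

*The value $\rho_t$ is exact. It equals $\sqrt{2/t}$ for $t\le9/2$ and is smaller for $t>9/2$. As $t\to\infty$, $\rho_t\sim(\log t)/t$.*

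**Theorem 4**

*Let $1<t<2$, and let $\rho_t$ be the largest $\rho$ such that*

$$g_t(1+\rho x)-g_{t-1}(1+\rho x)\le g_t(1+x)-x\quad\text{for all }x>0.$$

*For every positive system with $ET^t<\infty$,*

$$Q_t(\rho_t)\le ET^t\le Q_t. \tag{2}$$

*The value $\rho_t$ is exact. It equals $\sqrt{t-1}$ for $t\ge5/4$ and is smaller for $t<5/4$. As $t\downarrow1$, $\rho_t\sim(t-1)\log\frac1{t-1}$.*

**Theorem 5**

*Let $0<t<1$, $\alpha=2(1-t)/(2-t)$ and*

$$C_t(\rho)=\sup\Big(\sum_SE\,Y_S^{1-\alpha}Z_S^{\alpha}\Big)^{2-t},$$

*where the supremum is over positive systems $(Z_S)$ with $E(N_\rho\sum_SZ_S)^2\le1$. For every positive system $(Y_S)$ with $ET^t<\infty$,*

$$C_t(1)\le ET^t\le C_t\big(\sqrt{t/2}\,\big). \tag{3}$$

*The value $\sqrt{t/2}$ is exact.*

*Remark 1.* The sides of (1)–(3) without noise are elementary. The content of the theorems is that they can be reversed. For $t<1$ the functional $Q_t(\rho)$ cannot serve as an upper bound for any $\rho>0$. Indeed, take $n=1$, $Y_\emptyset=1$ and $Y_{\{1\}}=L\mathbf 1_A$, where $P(A)=L^{-\gamma}$ and $t<\gamma<1$. Then $ET^t\ge1$, while $Q_t(\rho)\to0$ as $L\to\infty$.

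All three theorems follow from one statement. For $h\ge0$ define the conditional power means

$$M_S^ah=(E_Sh^a)^{1/a}\quad(a\ne0),\qquad M_S^0h=\exp E_S\log h,$$

with the usual limiting conventions at $0$ and $\infty$, and write $\|h\|_a=M^a_\emptyset h$. Given $0<s<t$ with $t>1$, put

$$q=\frac t{t-1},\qquad p=\frac{q(s-1)}{s},\qquad a=\frac p{p-1}=\frac{t(1-s)}{t-s}. \tag{4}$$

Then $p<1$, $a<1$ and $(q-1)/(q-p)=s/t$. Let

$$G(y)=g_q(y)-g_p(y),\qquad H(x)=g_q(1+x)-x .$$

The function $G$ decreases on $(0,1]$, increases on $[1,\infty)$ and vanishes at $1$. Hence the numbers $\rho\ge0$ that satisfy

$$G(1+\rho x)\le H(x)\quad\text{for all }x>0 \tag{5}$$

form a closed interval, which we denote by $[0,r(s,t)]$.

**Theorem 6**

*Let $0<s<t$, $t>1$ and $0\le\rho\le r(s,t)$.*

*(i) If $h_S$, $S\subseteq[n]$, are non-negative functions of all of $X_1,\dots,X_n$ with finite $t$th moments, then*

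$$\Big\|N_\rho\sum_SM_S^ah_S\Big\|_t\le\Big\|\sum_Sh_S\Big\|_t. \tag{6}$$

*(ii) If $(Y_S)$ and $(w_S)$ are positive systems, $ET^s<\infty$ and $\Lambda_S=M_S^{s-1}T$, then*

$$E\Big(N_\rho\sum_Sw_SY_S\Big)^t\le\sum_SE\,w_S^t\,Y_S\,\Lambda_S^{t-1}. \tag{7}$$

*The value $r(s,t)$ is exact in (6), and also in (7) with all $w_S=1$. For $t\le2$ it equals $\sqrt{s/t}$.*

*Remark 2.* For an increasing sequence of σ-algebras and $h_k\ge0$, the dual Doob inequality states that $\|\sum E(h_k\mid\mathcal F_k)\|_t\le t\|\sum h_k\|_t$ (see Burkholder *et al.*, 1972; Burkholder, 1973). Inequality (6) is a version for all $2^n$ coordinate σ-algebras. Both modifications are needed. The noise cannot be removed, because $r(s,t)<1$. Nor can $M_S^a$ be replaced by $E_S$ for any $\rho>0$, because $E_S\ge M_S^a$ and $r(s,t)\to0$ as $s\to0$ (lemma 1).

*Remark 3.* The device of combining reverse Hölder's inequality with a noise operator comes from reverse hypercontractivity (Borell, 1982; Mossel *et al.*, 2013; see also Liu *et al.*, 2020). For $\rho\le s/t$, corollary 1.11 of Mossel *et al.* shows that $(N_\rho\varphi^q)^{1/q}$ can serve as the majorant in lemma 3 below. We use a different majorant to reach the exact range. The value $\sqrt{s/t}$ also appears in Janson's (1983) hypercontractivity for analytic functions. Induction on the number of variables is Bonami's method, and the size-biasing identity (11) is standard.

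**Corollary 1**

*If $t>2$, the system has order at most $d$ and $ET^t<\infty$, then*

$$Q_t\le ET^t\le\rho_t^{-dt}Q_t,\qquad 2^{-d}D_t\le ET^t\le(2/\rho_t)^{dt}D_t .$$

*Let $c_t$ be the least $c$ such that $ET^t\le c^{dt}Q_t$ for all $d$ and all such systems. Then $c_t\sim t/\log t$ as $t\to\infty$.*

The rate $t/\log t$ for sums is due to Johnson *et al.* (1985). The next corollary says that, after thinning, the total overlap of $t$ random sets is controlled by the overlaps with just one of them.

**Corollary 2**

*Let $t\ge3$ be an integer, $\kappa\ge1$, and let $S_1,\dots,S_t$ be independent random subsets of $[n]$ with an arbitrary common law. Form $\tilde S_j$ by keeping each element of $S_j$ independently with probability $\rho_t$. Then*

$$E\,\kappa^{\sum_j|\tilde S_j|-|\bigcup_j\tilde S_j|}\le E\,\kappa^{|S_1\cap S_2|+\dots+|S_1\cap S_t|},$$

*and the value $\rho_t$ is exact.*

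**Corollary 3**

*Let $X_i$ be Bernoulli r.v.s with a common mean $\pi\in(0,1)$. Let $\mathcal A$ be the orbit of a subset of $[n]$ under a permutation group, and put $Z=|\mathcal A|^{-1}\sum_{S\in\mathcal A}\prod_{i\in S}(X_i/\pi)$. If $0<s<t$, $t>1$ and $\rho\le r(s,t)$, then*

$$\big(E(N_\rho Z)^t\big)^{1/(t-1)}\le(EZ^s)^{1/(s-1)}.$$

*For $s=1$ the right-hand side is read as $\exp E(Z\log Z)$.*

Corollary 3 covers the normalized number of copies of any graph in an Erdős–Rényi graph. Its range of $\rho$ does not depend on $\pi$, and it allows $s\le1$. For ordinary hypercontractivity the range shrinks to zero with $\pi$ (Wolff, 2007).

The proofs use four lemmas. In all of them $0<s<t$, $t>1$, and $q,p,a$ are given by (4).

**Lemma 1**

*(a) $s/t\le r(s,t)\le\sqrt{s/t}$.*

*(b) If $t\le2$, then $r(s,t)=\sqrt{s/t}$.*

*(c) If $t>2$ and $s\ge q$, then $r(s,t)=\sqrt{s/t}$ if and only if $(3-q-p)\sqrt{s/t}\ge2-q$.*

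*(d) Let $\delta=q-1\to0$ with $0\le p\le3/4$. Then $r(s,t)\sim\delta\log(1/\delta)$. Moreover, $G(y)\le H(1/\delta)$ implies $y\le(1+o(1))\log(1/\delta)$.*

*Proof.* Write $y=1+\rho x$. Both sides of (5) and their first derivatives vanish at $x=0$. Their second derivatives are

$$\rho^2\big((q-1)y^{q-2}+(1-p)y^{p-2}\big)\quad\text{and}\quad(q-1)(1+x)^{q-2}. \tag{8}$$

(a) Comparing (8) at $x=0$ gives $r(s,t)^2\le s/t$. Now let $\rho=s/t$, so that $\rho(q-p)=q-1$. By concavity of $\theta\mapsto1-y^{-\theta}$,

$$\rho G'(y)=\rho y^{q-1}\big(1-y^{-(q-p)}\big)\le y^{q-1}-1\le H'(x),$$

and (5) follows by integration.

(b) Let $\rho^2=s/t$. Since $q\ge2$ and $1\le y\le1+x$, the first expression in (8) is at most $\rho^2(q-p)y^{q-2}\le(q-1)(1+x)^{q-2}$.

(c) Let $\rho^2=s/t$ and $v=1/y\in(0,1]$. The ratio of the first expression in (8) to the second is

$$F(v)=\Big(v+\frac{1-v}\rho\Big)^{2-q}\big(\rho^2+(1-\rho^2)v^{q-p}\big).$$

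Here $q<2$ and $0<q-p=q/s\le1$, so $\log F$ is concave. Also $F(1)=1$ and $(\log F)'(1)=3-q-p-(2-q)/\rho$. If this derivative is non-negative, then $F\le1$ on $(0,1]$ and (5) holds. If it is negative, then $F>1$ just to the left of $1$, and (5) fails for small $x$.

(d) Put $L=\log(1/\delta)$. Since $H'(x)=(1+x)^\delta-1$ is increasing,

$$H(1/\delta)\le\delta^{-1}H'(1/\delta)\sim L.$$

Since $g_b(y)$ is non-decreasing in $b$, we have $G(y)\ge y-1-g_{3/4}(y)$, which is asymptotic to $y$ as $y\to\infty$. This proves the second assertion. Taking $y=1+r(s,t)/\delta$ gives $r(s,t)\le(1+o(1))\delta L$.

For the reverse bound let $0<\rho<1$. As $p\ge0$,

$$\rho G'(y)\le\rho(y^\delta-1)+\rho(1-1/y)\le\rho H'(x)+\rho\min(1,\rho x).$$

On the other hand,

$$H'(x)\ge\delta\log(1+x)\ge\delta\min(1,\rho x)\log(1+1/\rho).$$

So (5) holds whenever $\rho\le(1-\rho)\delta\log(1+1/\rho)$. For fixed $\varepsilon\in(0,1)$ and small $\delta$, this is true of $\rho=(1-\varepsilon)\delta L$. ∎

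**Lemma 2**

*If $0\le\rho\le\sqrt{s/t}$ and $-1\le x\le0$, then $G(g_p^{-1}(\rho x))\le H(x)$.*

*Proof.* The number $y=y(x)=g_p^{-1}(\rho x)\in(0,1]$ is well defined, because $1+p\rho x>0$. Since $G(y)$ is non-decreasing in $\rho$, we may take $\rho^2=s/t$. From $g_p(y)\le y-1$ we get $y\ge1+\rho x\ge1+x$. Also $y'=\rho y^{1-p}$. The function $\Delta(x)=H(x)-G(y(x))$ satisfies

$$\Delta(0)=\Delta'(0)=0,\qquad\Delta''(x)=(q-1)\big[(1+x)^{q-2}-y^{q-2p}\big].$$

If $q\le2$, then $y^{q-2p}\le y^{q-2}\le(1+x)^{q-2}$. So $\Delta$ is convex, and hence non-negative.

Let $q>2$. Then $\Delta''$ has the sign of

$$\ell(x)=(q-2)\log(1+x)-(q-2p)\log y,$$

and $\ell'$ has the sign of the affine function $(q-2)(1+p\rho x)-(q-2p)\rho(1+x)$. This function is positive at $-1$. It is negative at $0$, because

$$(q-2p)\rho>(q-2p)\rho^2=q-2+\frac{q(1-p)}{q-p}.$$

So $\ell$ first increases from $-\infty$ and then decreases to $\ell(0)=0$. Consequently, for some $x_0\in(-1,0)$, the function $\Delta$ is concave on $[-1,x_0]$ and convex on $[x_0,0]$. It is non-negative on the second interval, so it remains to check that $\Delta(-1)\ge0$.

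Put $c=y(-1)$. Then $\Delta(-1)=1-\rho-c^q/q$. Since $q(1-\rho^2)=1-p\rho^2$, we must show that

$$(1+\rho)c^q\le1-p\rho^2. \tag{9}$$

If $p>0$, then $c\le e^{-\rho}\le1/(1+\rho)$ and $c^p=1-p\rho\le1-p\rho^2$. As $c^q\le c^{1+p}$, (9) follows.

If $p\le0$, then $y''=\rho^2(1-p)y^{1-2p}\le\rho^2(1-p)$, and Taylor's formula gives $c\le1-\rho+\rho^2(1-p)/2$. Hence

$$(1+\rho)c^q\le(1+\rho)c\le1-\rho^2+\rho^2(1-p),$$

which is (9). ∎

Call a positive function *regular* if it is bounded and bounded away from zero. Reverse Hölder's inequality, with its equality case (Hardy *et al.*, 1952), gives for regular $u$

$$\|u\|_a=\min\{Eu\psi:\ \psi\text{ regular},\ \|\psi\|_p=1\}. \tag{10}$$

For $a=p=0$ this follows from Jensen's inequality.

**Lemma 3**

*If $0\le\rho\le r(s,t)$ and $u,v$ are regular functions on a probability space, then*

$$\big\|\,\|u\|_a+\rho v+(1-\rho)Ev\,\big\|_t\le\|u+v\|_t .$$

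*Proof.* Let $\varphi\ge0$ be bounded with $E\varphi=1$. We construct a regular $\Phi$ such that

$$\Phi\ge\rho\varphi+1-\rho,\qquad\|\Phi\|_p=1,\qquad\|\Phi\|_q\le\|\varphi\|_q .$$

Put $y(x)=1+\rho x$ for $x\ge0$, and $y(x)=g_p^{-1}(\rho x)$ for $-1\le x<0$. By the inequality $g_p(y)\le y-1$, by (5) and by lemma 2, for all $x\ge-1$ we have

$$y(x)\ge1+\rho x,\qquad g_p(y(x))\le\rho x,\qquad G(y(x))\le H(x).$$

Let $\xi=\varphi-1$ and $\Phi_c=\max(y(\xi),c)$ for $0\le c\le1$. The continuous function $c\mapsto Eg_p(\Phi_c)$ is at most $\rho E\xi=0$ at $c=0$, and it is non-negative at $c=1$. Choose $c$ at which it vanishes and put $\Phi=\Phi_c$. The first two properties then hold. Since $G$ decreases on $(0,1]$, we have $G(\Phi)\le G(y(\xi))\le H(\xi)$. Therefore

$$Eg_q(\Phi)=EG(\Phi)\le EH(\xi)=Eg_q(\varphi),$$

which is the third property.

Now (10) and Hölder's inequality give

$$E\,\varphi\big(\|u\|_a+\rho v+(1-\rho)Ev\big)=\|u\|_a+E\,v(\rho\varphi+1-\rho)\le E(u+v)\Phi\le\|u+v\|_t\|\varphi\|_q .$$

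To finish, take $\varphi$ proportional to $(\|u\|_a+\rho v+(1-\rho)Ev)^{t-1}$. ∎

Suppose that $ET^s<\infty$ and $\Lambda_S=M_S^{s-1}T$. On $\{Y_S>0\}$ we have $Y_S\le\Lambda_S<\infty$ almost surely. Conditioning on $X_S$ gives

$$ET^s=\sum_SE\,Y_ST^{s-1}=\sum_SE\,Y_S\Lambda_S^{s-1}. \tag{11}$$

Every claim of exactness will come from the following *test systems*. Take an integer $k\ge1$, a number $\lambda>0$ and $n>\max(k,\lambda)$. Let the $X_i$ be Bernoulli r.v.s with mean $\lambda/n$, and let $\nu=\sum_i X_i$. Put $Y_S=\prod_{i\in S}X_i$ for $|S|=k$ and $Y_S=0$ otherwise, so that $T=\binom\nu k$.

Let $m=ET$, and let $\Lambda$ be the common value of $\Lambda_S$ on $\{Y_S=1\}$. By (11), $ET^s=m\Lambda^{s-1}$. For $x>0$ put $\varphi=(1+x)^\nu$. On $\{Y_S=1\}$ the function $E_SN_\rho\varphi$ is equal to

$$U_\rho=\Big(1+\rho x+\frac{(1-\rho)x\lambda}n\Big)^k\Big(1+\frac{x\lambda}n\Big)^{n-k},$$

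which tends to $(1+\rho x)^ke^{\lambda x}$ as $n\to\infty$.

**Lemma 4**

*Fix $x>0$ and $y>1$. Let $U=U(n,k,\lambda)$ be positive numbers that tend to $y^ke^{\lambda x}$ as $n\to\infty$. Suppose that for some $K<\infty$ and all test systems*

$$mU^q\le K\Lambda\,E\varphi^q. \tag{12}$$

*Then $G(y)\le H(x)$. In particular, if this assumption holds with $U=U_\rho$ for every $x>0$, then $\rho\le r(s,t)$.*

*Proof.* Put $z=y^{q/s}>1$. By the binomial theorem, $T\le z^\nu(z-1)^{-k}$. Hence, as $n\to\infty$,

$$m\to\frac{\lambda^k}{k!},\qquad E\varphi^q\to e^{\lambda qg_q(1+x)},\qquad\limsup\Lambda\le\Big(\frac z{z-1}\Big)^ke^{\lambda g_{s-1}(z)} .$$

With $b=y^q(z-1)/z=z^s-z^{s-1}$, inequality (12) therefore gives

$$(\lambda b)^k/k!\le K\exp\big(\lambda qH(x)+\lambda g_{s-1}(z)\big).$$

Take $\lambda=k/b$ and let $k\to\infty$. Stirling's formula yields $b-g_{s-1}(z)\le qH(x)$. Finally,

$$b-g_{s-1}(z)=z^s-1-sg_{s-1}(z)=qG(y).\qquad∎$$

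*Proof of theorem 6.* (i) Suppose first that all $h_S$ are regular. Let $E^{(j)}$ be integration in the $j$th variable, let $P_j=\rho I+(1-\rho)E^{(j)}$, and let $A_j$ be the power mean of order $a$ in the $j$th variable. Then

$$N_\rho=\prod_jP_j,\qquad M_S^a=\prod_{j\notin S}A_j.$$

By (10), the power mean is a minimum of linear functionals. It follows that

$$A_k(h+h')\ge A_kh+A_kh',\qquad A_kP_jh\ge P_jA_kh\quad(j\ne k). \tag{13}$$

For $0\le k\le n$ define

$$h_S^{(k)}=\Big(\prod_{j\le k,\ j\in S}P_j\Big)\Big(\prod_{j\le k,\ j\notin S}A_j\Big)h_S .$$

For $k\ge1$ put $u=\sum_{S\not\ni k}h_S^{(k-1)}$ and $v=\sum_{S\ni k}h_S^{(k-1)}$. By (13), $\sum_Sh_S^{(k)}\le A_ku+P_kv$. Apply lemma 3 in the $k$th variable, raise to the power $t$ and integrate over the other variables. This gives

$$\Big\|\sum_Sh_S^{(k)}\Big\|_t\le\|A_ku+P_kv\|_t\le\|u+v\|_t=\Big\|\sum_Sh_S^{(k-1)}\Big\|_t .$$

Now $h_S^{(0)}=h_S$. Also $h_S^{(n)}=N_\rho M_S^ah_S$, because $M_S^ah_S$ depends only on $X_S$. So (6) holds for regular functions.

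In general, apply this to $\min(h_S,L)+\varepsilon$ and let $L\to\infty$. Then use $M_S^a(h_S+\varepsilon)\ge M_S^ah_S$ and let $\varepsilon\to0$.

(ii) We may assume that the right-hand side of (7) is finite. Put $\beta=1-s/t$ and

$$h_S=w_SY_S(\Lambda_S/T)^\beta .$$

Since $-\beta a=s-1$, we have $M_S^a(T^{-\beta})=\Lambda_S^{-\beta}$ on $\{Y_S>0\}$. Thus $M_S^ah_S=w_SY_S$. On $\{T>0\}$, Jensen's inequality with the weights $Y_S/T$ gives

$$\Big(\sum_Sh_S\Big)^t=T^s\Big(\sum_S\frac{Y_S}Tw_S\Lambda_S^\beta\Big)^t\le\sum_Sw_S^tY_S\Lambda_S^{t-s}T^{s-1}.$$

Conditioning the $S$th term on $X_S$ replaces $T^{s-1}$ by $\Lambda_S^{s-1}$. So (7) follows from (6).

It remains to prove exactness. If (6) holds for some $\rho$ with an extra constant, the argument just given shows that (7) does too. Suppose, then, that (7) holds with $w_S=1$ and a constant $K$. For a test system,

$$mU_\rho=E\,TN_\rho\varphi=E\,\varphi N_\rho T\le\|\varphi\|_q\,(Km\Lambda^{t-1})^{1/t}.$$

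This is (12) with the constant $K^{1/(t-1)}$, so $\rho\le r(s,t)$ by lemma 4. The last assertion of the theorem is lemma 1(b). ∎

*Proof of theorem 3.* Take $s=2$. Then $\Lambda_S=E_ST$, $p=q/2$ and $qG(y)=(y^{q/2}-1)^2$. Solving (5) for $\rho$ shows that $r(2,t)=\rho_t$. The left inequality in (1) and its exactness are therefore contained in theorem 6. The right inequality follows from (11) with exponent $t$, since $E_ST^{t-1}\ge(E_ST)^{t-1}$.

Since $3-q-p=\frac32(2-q)$, the condition of lemma 1(c) reads $\sqrt{2/t}\ge2/3$, that is, $t\le9/2$. Lemma 1(d) with $\delta=1/(t-1)$ gives the asymptotics. ∎

*Proof of theorem 4.* The right inequality in (2) follows from (11), since now $E_ST^{t-1}\le(E_ST)^{t-1}$.

Put $t'=t/(t-1)$ and use theorem 6 with the pair $(t,t')$ in place of $(s,t)$. For this pair $q=t$ and $p=t-1$, so $r(t,t')=\rho_t$. Write $\rho=\rho_t$, $\Lambda_S=M_S^{t-1}T$ and $V_S=E_SN_\rho T$.

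Take $w_S=\Lambda_S^{t-2}$ on $\{Y_S>0\}$ and $w_S=0$ elsewhere, and put $W=\sum_Sw_SY_S$. On $\{Y_S>0\}$ we have $w_S^{t'}\Lambda_S^{t'-1}=\Lambda_S^{t-1}$. So (7) and (11) give $E(N_\rho W)^{t'}\le ET^t$. By Hölder's inequality,

$$\sum_SE\,Y_S\Lambda_S^{t-2}V_S=E\,TN_\rho W\le ET^t .$$

Concavity of the $(t-1)$th power gives

$$V_S^{t-1}\le(t-1)\Lambda_S^{t-2}V_S+(2-t)\Lambda_S^{t-1}.$$

Multiplying by $Y_S$, integrating and summing, we obtain $Q_t(\rho)\le ET^t$.

Conversely, suppose that $Q_t(\rho)\le K\,ET^t$ for some $\rho$ and all systems. Divide the kernels of a test system by $\|T\|_t=(m\Lambda^{t-1})^{1/t}$, and add $\varphi/\|\varphi\|_t$ as the kernel indexed by $[n]$. The new sum has $t$th moment at most $2^t$. Keeping only the terms with $|S|=k$ in its functional $Q_t(\rho)$, we get

$$\frac m{(m\Lambda^{t-1})^{1/t}}\Big(\frac{U_\rho}{\|\varphi\|_t}\Big)^{t-1}\le2^tK .$$

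Raising this to the power $t'$ gives (12) with $q=t$. Hence $\rho\le\rho_t$.

For the pair $(t,t')$ we have $t/t'=t-1$ and $3-q-p=2(2-t)$. So the condition of lemma 1(c) reads $\sqrt{t-1}\ge1/2$, that is, $t\ge5/4$. Lemma 1(d) with $\delta=t-1$ gives the asymptotics. ∎

*Proof of theorem 5.* Note that $1-\alpha=t/(2-t)$ and $1-\alpha/2=1/(2-t)$. For a positive system $(Z_S)$ with sum $W$, two applications of Hölder's inequality give

$$\sum_SE\,Y_S^{1-\alpha}Z_S^\alpha\le E\,T^{1-\alpha}W^\alpha\le(ET^t)^{1/(2-t)}(EW^2)^{\alpha/2}.$$

This proves the left inequality in (3).

For the right inequality we may assume that $\mu=ET^t>0$. Use theorem 6 with the pair $(t,2)$, for which $r(t,2)=\sqrt{t/2}$. Put

$$\Lambda_S=M_S^{t-1}T,\qquad Z_S=\mu^{-1/2}\Lambda_S^{t/2-1}Y_S.$$

By (7) and (11), $E(N_{\sqrt{t/2}}W)^2\le1$. Since $\alpha(t/2-1)=t-1$,

$$\sum_SE\,Y_S^{1-\alpha}Z_S^\alpha=\mu^{-\alpha/2}\sum_SE\,Y_S\Lambda_S^{t-1}=\mu^{1/(2-t)} .$$

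Thus $C_t(\sqrt{t/2})\ge\mu$.

To prove exactness, take a test system and any positive system $(Z_S)$ with $E(N_\rho W)^2\le1$. As $Y_S$ takes only the values $0$ and $1$,

$$\sum_SE\,Y_S^{1-\alpha}Z_S^\alpha\le m^{1-\alpha}\Big(\sum_SE\,Y_SZ_S\Big)^\alpha,\qquad U_\rho\sum_SE\,Y_SZ_S\le E\,WN_\rho\varphi\le\|\varphi\|_2 .$$

Hence $C_t(\rho)\le m^t(E\varphi^2/U_\rho^2)^{1-t}$. Since $ET^t=m\Lambda^{t-1}$, a bound $ET^t\le KC_t(\rho)$ implies (12) with $q=2$ and the constant $K^{1/(1-t)}$. Lemma 4 then gives $\rho\le\sqrt{t/2}$. ∎

*Proof of corollary 1.* We have $N_\rho Y_S\ge\rho^{|S|}Y_S$, so $N_\rho T\ge\rho^dT$. The first pair of inequalities follows from (1).

Put $F_R=\sum_{S\supseteq R}E_RY_S$. Then $E_ST\le\sum_{R\subseteq S}F_R$, and so

$$Q_t\le2^{d(t-2)}\sum_S\sum_{R\subseteq S}E\,Y_SF_R^{t-1}=2^{d(t-2)}D_t .$$

In the other direction, Jensen's inequality gives

$$D_t\le\sum_RE\Big(\sum_{S\supseteq R}Y_S\Big)^t\le E\,T^{t-1}\sum_S2^{|S|}Y_S\le2^dET^t.$$

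This proves the second pair of inequalities.

We already know that $c_t\le1/\rho_t\sim t/\log t$. For a test system, with $s=2$,

$$mU_1=E\,T\varphi\le c_t^k(m\Lambda^{t-1})^{1/t}\|\varphi\|_q.$$

So (12) holds with $U=c_t^{-k}U_1$, which corresponds to $y=(1+x)/c_t$. Take $x=t-1=1/\delta$. By lemma 4, either $y\le1$ or $G(y)\le H(1/\delta)$. In both cases lemma 1(d) gives $t/c_t\le(1+o(1))\log t$. ∎

*Proof of corollary 2.* Let the $X_i$ be Bernoulli r.v.s with mean $1/\kappa$, and put $Y_S=P(S_1=S)\prod_{i\in S}(\kappa X_i)$. On $\{Y_S>0\}$ we have $E_ST=E\kappa^{|S\cap S_2|}$, so $Q_t$ is the right-hand side of the claimed inequality. Also

$$N_{\rho_t}T=\sum_RP(\tilde S_1=R)\prod_{i\in R}(\kappa X_i),$$

and the $t$th moment of this sum is the left-hand side. Now apply (1). Up to a scalar factor, the test systems arise in this way from a uniform $k$-subset with $\kappa=n/\lambda$. This gives exactness. ∎

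*Proof of corollary 3.* Let the $Y_S$ be the summands of $Z$, so that $\sum_SEY_S=1$. By transitivity, $\Lambda_S$ takes the same value $\Lambda$ on $\{Y_S>0\}$ for all $S\in\mathcal A$. By (11), $EZ^s=\Lambda^{s-1}$. For $s=1$ the same conditioning gives $E(Z\log Z)=\log\Lambda$. Inequality (7) with $w_S=1$ now reads $E(N_\rho Z)^t\le\Lambda^{t-1}$, which is the claim. ∎

Non-negativity of the kernels is used throughout. For degenerate kernels of either sign, theorems 3–5 apply to the sum of squared kernels that appears in the Marcinkiewicz–Zygmund inequality. We do not determine the exact noise parameter for the signed statistic itself.
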